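# Nowhere Differentiable Optimal States and Merging Riccati Solutions in Nonautonomous Parabolic Boundary Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic parabolic boundary control problems are studied in which only the control weight depends on time. For the heat equation with Dirichlet (resp. Neumann) control, a scalar weight of class $C^{3/4}$ (resp. $C^{1/4}$) is constructed for which an optimal state is differentiable exactly when the optimal control vanishes. This answers a question of Acquistapace and Terreni in the negative. Among regular moduli of continuity, the exact threshold is a square-Dini condition. For a non-self-adjoint system on an interval, a matrix weight of any prescribed Gevrey order greater than 1 can make a nonzero optimal state vanish before the final time, and two different classical solutions of the Riccati equation coincide on an interval. Analytic weights allow neither.

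## Introduction

Given complex Hilbert spaces $H,U$, times $0\le s<T$ and $x\in H$, we deal with the following problem: minimize

$$J_s(u)=\int_s^T\{(My\,|\,y)_H+(N(t)u\,|\,u)_U\}\,dt+(P_Ty(T)\,|\,y(T))_H \tag{0.1}$$

among the controls $u\in L^2(s,T;U)$, where

$$y(t)=e^{(t-s)A}x+\int_s^t k(t-r)u(r)\,dr,\qquad k(r):=-Ae^{rA}G. \tag{0.2}$$

Here $A$ generates an analytic semigroup and $G$ is the Green map of a boundary value problem. The corresponding Riccati equation is

$$P'+A^*P+PA=-M+PAGN(t)^{-1}G^*A^*P,\qquad P(T)=P_T. \tag{0.3}$$

For constant $N$, Lasiecka and Triggiani [LT1], [LT2] proved that the optimal pair $(\hat y,\hat u)$ is analytic in $]s,T[$ and solves the state equation in the strong sense:

$$\hat y(t)-G\hat u(t)\in D_A,\qquad \hat y'(t)=A[\hat y(t)-G\hat u(t)]. \tag{0.4}$$

Acquistapace and Terreni [AT1], [AT2] carried most of this theory over to data which are Hölder continuous in time, and showed that (0.3) still has a classical solution. The later paper [AB] addresses uniqueness for a given final datum in the same framework.

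What is missing from the nonautonomous theory is analyticity, together with its consequences. Remark 6.2 of [AT1] leaves (0.4) open. Proposition 6.12 there obtains the inclusion in (0.4) if $\alpha+\delta>1$, where $(-A)^\alpha G$ is bounded and the data are $\delta$-Hölder continuous. Remark 6.2 also states that in concrete problems (0.4) follows from elliptic regularity, but the argument, given in Remark 9.5, presupposes that $y_t$ is square integrable.

We show how much is lost when $N$ alone depends on time. Our results are these.

(i) For the heat equation in any smooth bounded domain there is a scalar weight, of class $C^{3/4}$ for Dirichlet control and $C^{1/4}$ for Neumann control, such that both assertions in (0.4) fail at every $t$ where $\hat u(t)\neq0$. If $M=0$ and $P_T=1$, the optimal state is nowhere differentiable for generic complex-valued initial data. Within a regular class of moduli of continuity, we determine exactly those which guarantee (0.4). An abstract example shows that $\alpha+\delta=1$ does not suffice in Proposition 6.12 of [AT1].

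(ii) For a non-self-adjoint system of the type treated in Section 9 of [AT1], there are weights of any Gevrey order $\sigma>1$, arbitrarily close to the identity, for which an optimal control steers a nonzero state exactly to zero at a prescribed time $t_0<T$. For the same weights, two classical solutions of the Riccati equation differ throughout $]t_0,T]$ and agree throughout $[0,t_0]$. Neither can happen for $\sigma=1$.

The exponents $3/4$ and $1/4$ are suggested by parabolic trace theory [LM], which however gives only statements integrated in time. Rough time dependence also underlies the counterexamples to maximal $L^2$-regularity of Fackler [F] and Niebel [N], the latter using lacunary frequencies. There the generator is rough and one bad solution is constructed. In (i) the generator is constant, and the conclusion concerns every optimal trajectory at every instant.

Solutions which vanish in finite time are known for parabolic equations whose principal part is not Lipschitz in time; see [M], [DP]. In (ii) the state equation is autonomous, and the perturbation has to be an optimal feedback. The construction uses three known ideas: pseudomodes of non-self-adjoint operators [D], null solutions generated by flat Gevrey functions [J], [LMR], and the absorption of a flat remainder into a coefficient [P], [H].

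Section 1 lists the assumptions. Sections 2 and 3 prove (i). Section 4 deals with the optimality system and with analytic weights, Sections 5 and 6 construct the example in (ii), and Appendix A contains a saddle point estimate.

We write $D_A$ for the domain of $A$ with its graph norm, and $\Sigma^+(H)$ for the set of bounded nonnegative self-adjoint operators in $H$. The letters $c,c'$ denote positive constants which may change from line to line, and $f\sim g$ means $f/g\to1$.

## 1. Assumptions

The first two hypotheses are in force throughout.

**Hypothesis 1.1.** $A$ generates a strongly continuous analytic semigroup of negative type in $H$, and $(-A)^\alpha G\in\mathcal L(U,H)$ for some $\alpha\in\,]0,1[$.

Let $L_{sT}u=-A\int_s^Te^{(T-r)A}Gu(r)\,dr$, with its maximal domain in $L^2(s,T;U)$. This operator is closed and densely defined. A pair $(y,u)$ satisfying (0.2) is *admissible* if $u\in D(L_{sT})$. Otherwise $J_s(u)=+\infty$.

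**Hypothesis 1.2.** $M,P_T\in\Sigma^+(H)$; the function $N:[0,T]\to\Sigma^+(U)$ is Hölder continuous, with $N(t)\ge\nu>0$; and $P_T^{1/2}L_{0T}$ is closed.

The last condition holds whenever $P_T$ has a bounded inverse. The next hypothesis is used only in Sections 2 and 3.

**Hypothesis 1.3.** $S:=-A$ is self-adjoint, $S\ge1$, $U\ne\{0\}$, and there are $a\in\,]0,1[$ and $c_0,c_1>0$ such that

$$\|S(\lambda+S)^{-1}G\|\le c_1\lambda^{-a}\qquad\forall\lambda>0, \tag{1.1}$$

$$\liminf_{\lambda\to\infty}\lambda^a\|S(\lambda+S)^{-1}Gg\|\ge c_0\|g\|\qquad\forall g\in U. \tag{1.2}$$

Hypotheses 1.1 and 1.2 imply Hypotheses 1.1–1.7 of [AT1], with small exponents $\delta<\alpha$. We quote the following from that paper; see (3.6), Theorem 4.3, Section 5 and Theorem 8.2 there.

**Proposition 1.4.** *For each $s\in[0,T[$ and $x\in H$ there is a unique optimal pair $(\hat y,\hat u)$. It is square integrable, it is continuous in $[s,T[$, and*

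$$N(t)\hat u(t)=w(t):=-k(T-t)^*P_T\hat y(T)-\int_t^Tk(r-t)^*M\hat y(r)\,dr. \tag{1.3}$$

*The operators $\varphi(t,s)x:=\hat y(t)$ satisfy $\varphi(t,r)\varphi(r,s)=\varphi(t,s)$. The operator*

$$P(t)=e^{(T-t)A^*}P_T\varphi(T,t)+\int_t^Te^{(r-t)A^*}M\varphi(r,t)\,dr \tag{1.4}$$

*belongs to $\Sigma^+(H)$, and*

$$(P(s)x\,|\,x)=\min J_s,\qquad N(t)\hat u(t)=G^*A^*P(t)\hat y(t). \tag{1.5}$$

*For $\theta<1$, $(-A^*)^\theta P(\cdot)$ is locally bounded in $[0,T[$. Finally, $P$ is a classical solution of (0.3) in the following sense: it belongs to $C^1([0,T[,\mathcal L(H))$, it satisfies the equation with $A^*P+PA$ replaced by its bounded extension, and $P(t)\to P_T$ strongly as $t\to T^-$.*

We also note that for each admissible pair, by (0.2),

$$A^{-1}y\in H^1(s,T;H),\qquad (A^{-1}y)'=y-Gu. \tag{1.6}$$

For the optimal pair this identity holds at every point of $]s,T[$.

## 2. Differentiability of the Optimal State

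Fix a function $\varepsilon:\,]0,\infty[\,\to\,]0,1]$ such that

$$\varepsilon(r)\ \text{is nondecreasing},\qquad r^{-a/2}\varepsilon(r)\ \text{is nonincreasing}. \tag{2.1}$$

We consider weights satisfying

$$\|N(t)-N(\tau)\|\le c\,|t-\tau|^{1-a}\varepsilon(|t-\tau|). \tag{2.2}$$

**Theorem 2.1.** *Assume Hypotheses 1.1–1.3 and (2.1).*

(i) *If $\int_0^1\varepsilon(r)^2\,dr/r<\infty$ and $N$ satisfies (2.2), then every optimal state belongs to $C^1(]s,T[,H)$ and (0.4) holds in $]s,T[$.*

(ii) *If $\int_0^1\varepsilon(r)^2\,dr/r=\infty$, there is $n:\mathbb R\to[\frac12,2]$ such that $N(t)=n(t)1_U$ satisfies (2.2) and has the following property. For all $T,M,P_T,s,x$ and each $t\in\,]s,T[$, these statements are equivalent:*

- (a) $\hat u(t)=0$;
- (b) *$\hat y$ is differentiable at $t$;*
- (c) $\liminf_{h\to0}\|\hat y(t+h)-\hat y(t)\|/|h|<\infty$;
- (d) $\hat y(t)-G\hat u(t)\in D_A$.

*Proof.* The argument rests on three lemmas, the first two of which do not use (1.2). By the spectral theorem and (1.1) with $\lambda=1/r$,

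$$\|S^\theta e^{-rS}G\|\le c_\theta\, r^{a-\theta}e^{-r/2}\qquad(r>0,\ \theta\ge1). \tag{2.3}$$

The cases $\theta=1,2$ bound $k$ and $k'$. We set $k(r)=0$ for $r\le0$, and extend $\hat u$ and $w$ by zero to the left of $s$.

**Lemma 2.2.** *If $N\in C^{1-a}$, then $w\in C^\beta_{\rm loc}(]s,T[,U)$ for each $\beta<1$.*

*Proof.* Let $f\in C^\theta(\mathbb R,U)$ have compact support, where $0\le\theta<1$. For $0<h<1$,

$$(k*f)(t+h)-(k*f)(t)=\int_{-h}^\infty[k(r+h)-k(r)][f(t-r)-f(t)]\,dr.$$

By (2.3), the norm of the right member is at most

$$ch^{a+\theta}+ch\int_h^\infty r^{a+\theta-2}e^{-r/2}\,dr.$$

Hence $k*f\in C^{\theta'}$ for each $\theta'<\min\{1,\theta+a\}$. The same holds for the kernel $k(-r)^*$. Since both kernels are smooth away from $0$, the conclusion also holds locally, for square integrable functions.

By (0.2) and (1.3), $\hat u\in C^\theta_{\rm loc}$ thus implies $\hat y,w\in C^{\theta'}_{\rm loc}$, and then $\hat u=N^{-1}w\in C_{\rm loc}^{\min\{\theta',1-a\}}$. Starting from $\theta=0$, we reach $\theta=1-a$ in finitely many steps. One further step gives the result. □

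**Lemma 2.3.** *Let $f:\,]0,\infty[\,\to U$ be bounded and measurable, with $|||f|||^2:=\int_0^\infty\|f(r)\|^2r^{2a-3}dr<\infty$. Then $\int_0^\infty k(r)f(r)\,dr$ belongs to $D_A$, with graph norm at most $c|||f|||$.*

*Proof.* For $\phi\in D_A$ we have

$$\Big|\Big(\int_0^\infty kf\,dr\,\Big|\,S\phi\Big)\Big|\le\int_0^\infty\|S^{3/2}e^{-rS/2}Gf(r)\|\,\|S^{1/2}e^{-rS/2}\phi\|\,dr\le c|||f|||\,\|\phi\|,$$

by (2.3) and the identity $\int_0^\infty\|S^{1/2}e^{-rS/2}\phi\|^2dr=\|\phi\|^2$. As $S$ is self-adjoint, the result follows. □

**Lemma 2.4.** *There is $K\ge2$, depending only on $a,c_0,c_1$, with the following property. If $\|g\|=1$ and $\mu$ is the spectral measure of $S$ associated with $Gg$, then*

$$\mu([\lambda,\infty[)\le4c_1^2\lambda^{-2a}\quad\text{for all }\lambda>0,\qquad \mu([\lambda/K,K\lambda])\ge\tfrac12c_0^2\lambda^{-2a}\quad\text{for large }\lambda.$$

*Proof.* We have $\|S(\lambda+S)^{-1}Gg\|^2=\int\omega^2(\lambda+\omega)^{-2}d\mu(\omega)$, so (1.1) gives the first bound. Consequently the set $\{\omega>K\lambda\}$ contributes at most $4c_1^2K^{-2a}\lambda^{-2a}$ to this integral. The set $\{\omega<\lambda/K\}$ contributes at most

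$$\frac4{K^2}\int\frac{\omega^2\,d\mu(\omega)}{(\lambda/K+\omega)^2}\le4c_1^2K^{2a-2}\lambda^{-2a}.$$

Choose $K$ with $4c_1^2(K^{-2a}+K^{2a-2})\le c_0^2/4$ and apply (1.2). □

We turn to part (i) of the theorem. Since $\int_0^\infty k(r)\,dr=G$, we have

$$\hat y(t)-G\hat u(t)=e^{(t-s)A}x+\int_0^\infty k(r)[\hat u(t-r)-\hat u(t)]\,dr. \tag{2.4}$$

Fix $\beta\in\,]1-a,1[$. Locally uniformly in $t\in\,]s,T[$, the bracket is bounded, and by Lemma 2.2 it is $O(r^{1-a}\varepsilon(r)+r^\beta)$. By dominated convergence it depends continuously on $t$ in the norm $|||\cdot|||$. Lemma 2.3 gives $\hat y-G\hat u\in C(]s,T[,D_A)$, and (i) follows from (1.6).

For part (ii), first let $N$ be any weight of class $C^{1-a}$, and let $R$ be a bounded continuous extension of $N^{-1}$ to $\mathbb R$. The bracket in (2.4) equals

$$[R(t-r)-R(t)]w(t)+R(t-r)[w(t-r)-w(t)].$$

Lemmas 2.2 and 2.3 apply to the second term. Hence

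$$\text{(d)}\iff\int_0^\infty k(r)[R(t-r)-R(t)]w(t)\,dr\in D_A. \tag{2.5}$$

Now set $\lambda_j=b^j$, $\varepsilon_j=\varepsilon(1/\lambda_j)$ and

$$\frac1{n(t)}=1+\kappa\sum_{j\ge1}\varepsilon_j\lambda_j^{a-1}\cos\lambda_jt.$$

The number $b>K^6$ is chosen below, in terms of $a,c_0,c_1$ only, and $\kappa>0$ is then taken so small that $\frac12\le n\le2$. The divergence of the integral gives $\sum\varepsilon_j^2=\infty$. By (2.1), the increment of the $j$th term over a step $h>0$ is at most

$$2h^{1-a}\varepsilon(h)\min\{(\lambda_jh)^{a/2},(\lambda_jh)^{a-1}\}.$$

Summing over $j$, we obtain (2.2).

*(a) implies (b).* By Lemma 2.2, $\|\hat u(t-r)\|\le c|r|^\beta$ for $r\ge-(T-t)/2$. Apart from a smooth term, $\hat y(t+h)-\hat y(t)$ equals $\int[k(r+h)-k(r)]\hat u(t-r)\,dr$. The region $|r|\le2|h|$ contributes $O(|h|^{a+\beta})=o(h)$. For $r>2|h|$, the integrand divided by $h$ is dominated by the integrable function $cr^{a+\beta-2}e^{-r/4}$. So the difference quotients converge.

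*(b) implies (c)* trivially.

*(c) implies (d).* A sequence of difference quotients has a weak limit $\chi$, and $A^{-1}\chi=\hat y(t)-G\hat u(t)$ by (1.6).

*(d) implies (a).* Suppose that $w(t)\ne0$, and let $\mu$ be as in Lemma 2.4, with $g=w(t)/\|w(t)\|$. We have

$$\int_0^\infty\omega e^{-r\omega}\,[e^{i\lambda(t-r)}-e^{i\lambda t}]\,dr=-\frac{i\lambda}{\omega+i\lambda}\,e^{i\lambda t}. \tag{2.6}$$

Taking real parts and using (2.5), we see that (d) holds if and only if $F\in L^2(\mu)$, where

$$F=\sum_{j\ge1}\varepsilon_jF_j,\qquad F_j(\lambda_j\rho)=\lambda_j^a\,\frac{\rho\,(\rho\sin\lambda_jt-\cos\lambda_jt)}{1+\rho^2}.$$

The intervals $I_j=[K^{-3}\lambda_j,K^3\lambda_j]$ are disjoint. Let $\|\cdot\|_j$ be the norm of $L^2(I_j,\mu)$.

If $|\sin\lambda_jt|\ge|\cos\lambda_jt|$, then $|F_j|\ge\lambda_j^a/4$ on $[K\lambda_j,K^3\lambda_j]$. Otherwise $|F_j|\ge K^{-3}\lambda_j^a/4$ on $[K^{-3}\lambda_j,K^{-1}\lambda_j]$. Thus Lemma 2.4, with $\lambda=K^{\pm2}\lambda_j$, yields

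$$\|F_j\|_j\ge c_2>0\qquad\text{for large }j.$$

On the other hand $|F_i(\omega)|\le\lambda_i^a\min\{1,\omega/\lambda_i\}$, so the first bound of Lemma 2.4 gives

$$\|F_i\|_j\le c_3b^{-a(j-i)}\quad(i<j),\qquad\|F_i\|_j\le c_3b^{-(1-a)(i-j)}\quad(i>j).$$

The constants $c_2,c_3$ depend only on $a,c_0,c_1$. By (2.1), $\varepsilon_i\le b^{a(j-i)/2}\varepsilon_j$ for $i<j$, and $\varepsilon_i\le\varepsilon_j$ for $i>j$. We choose $b$ so large that

$$c_3\sum_{m\ge1}\big(b^{-am/2}+b^{-(1-a)m}\big)\le c_2/2.$$

Then $\|F\|_j\ge c_2\varepsilon_j/2$ for large $j$. Hence $F\notin L^2(\mu)$, and (d) fails. This proves Theorem 2.1. □

It remains to see how rarely the control vanishes.

**Proposition 2.5.** *Assume Hypotheses 1.1–1.3, with $M=0$ and $P_T=1$, and fix $s$. For all $x$ in a dense $G_\delta$ subset of $H$, the optimal control has no zeros in $]s,T[$.*

*Proof.* By (0.2) and (1.3),

$$\varphi(T,s)=(1+L_{sT}N^{-1}L_{sT}^*)^{-1}e^{(T-s)A}. \tag{2.7}$$

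Since $L_{sT}N^{-1/2}$ is closed and densely defined, $L_{sT}N^{-1}L_{sT}^*$ is self-adjoint and nonnegative. Thus $\varphi(T,s)$ is bounded and injective, with dense range. We have $w(t)=W(t)x$, where $W(t)=-G^*Se^{-(T-t)S}\varphi(T,s)$ is analytic in $t$. It is nonzero for each $t<T$, because $G\ne0$.

Cover $]s,T[$ by countably many compact subintervals $I$, on each of which $(W(t)x_I\,|\,g_I)\neq0$ for suitable $x_I\in H$, $g_I\in U$. The set

$$Z_I=\{x:\ W(t)x=0\text{ for some }t\in I\}$$

is closed. If $x+\zeta x_I\in Z_I$, then $\zeta\in\mathbb C$ lies on the smooth curve $t\mapsto-(W(t)x\,|\,g_I)/(W(t)x_I\,|\,g_I)$. Hence $Z_I$ has empty interior, and Baire's theorem applies. □

## 3. Examples

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, $H=L^2(\Omega)$ and $U=L^2(\partial\Omega)$. The simplest instances of problems (9.2) and (9.3) of [AT1] are

$$y_t=\Delta y-y\ \text{ in }\Omega,\qquad y=u\ \text{ or }\ \partial_\nu y=u\ \text{ on }\partial\Omega. \tag{3.1}$$

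Here $S=1-\Delta$ with the homogeneous boundary condition, and $Gg$ solves $(1-\Delta)Gg=0$ with boundary datum $g$.

**Theorem 3.1.** *Problem (3.1) satisfies Hypotheses 1.1 and 1.3, with $a=\frac14$ in the Dirichlet case and $a=\frac34$ in the Neumann case. Hence Theorem 2.1 applies to it. If $n\in C^{1-a}$ is the weight of Theorem 2.1(ii) for $\varepsilon\equiv1$, and $M=0$, $P_T=1$, then:*

(i) *for every $x\ne0$, both assertions in (0.4) fail outside a discrete subset of $]s,T[$;*

(ii) *for all $x$ in a dense $G_\delta$ subset of $H$, $\hat y$ is nowhere differentiable in $]s,T[$.*

*Proof.* By Green's formula, $G^*S\phi$ equals $-\partial_\nu\phi$ in the Dirichlet case and $\phi|_{\partial\Omega}$ in the Neumann case. Moreover,

$$\|S(\lambda+S)^{-1}Gg\|=\sup_{0\neq\phi\in D_A}\frac{|(g\,|\,G^*S\phi)_U|}{\|(\lambda+S)\phi\|}.$$

If $\lambda\ge1$ and $\|(\lambda+S)\phi\|=1$, then $\|\phi\|_{H^j}\le c\lambda^{j/2-1}$ for $j=0,1,2$. The trace inequality $\|v\|_U^2\le c\|v\|\,\|v\|_{H^1}$, applied to $\nabla\phi$ or to $\phi$, gives (1.1). This in turn gives Hypothesis 1.1 for each $\alpha<a$.

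Given $g\neq0$, choose a smooth $\tilde g$ with $\|g-\tilde g\|\le\|g\|/2$. In normal coordinates $(\xi',r)$ near $\partial\Omega$, where $r$ is the distance from the boundary, put $\phi_\lambda=\chi(\sqrt\lambda\,r)\tilde g(\xi')$. Here $\chi\in C_c^\infty([0,1[)$, and near $0$ we take $\chi(r)=r$ in the Dirichlet case and $\chi(r)=1$ in the Neumann case. For large $\lambda$ we have $\phi_\lambda\in D_A$, and $G^*S\phi_\lambda$ equals $\sqrt\lambda\,\tilde g$ or $\tilde g$, respectively. Also

$$\limsup_{\lambda\to\infty}\lambda^{-3/4}\|(\lambda+S)\phi_\lambda\|\le c\|\tilde g\|_U,$$

with $c$ independent of $\tilde g$. This proves (1.2).

Statement (ii) now follows from Proposition 2.5. For (i), it suffices to show that the analytic function $w(t)=-G^*Se^{-(T-t)S}\hat y(T)$ is not identically zero. If it were, uniqueness for Dirichlet series would show that each eigencomponent of $\hat y(T)$ has zero Cauchy data on $\partial\Omega$. Extended by zero, that component would be a compactly supported solution of a Helmholtz equation in $\mathbb R^d$, and hence zero. Then $\hat y(T)=0$, and $x=0$ by (2.7). □

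**Remark 3.2.** (i) For Dirichlet control, the modulus of continuity $r^{3/4}|\log r|^{-p}$, $p\ge0$, guarantees (0.4) if and only if $p>\frac12$.

(ii) The failure is not tied to $M=0$. Let $M=P_T=1$ and let $x$ be an eigenfunction of $A$. If $\hat u\equiv0$, then (1.3) makes $w(t)$ a nonzero multiple of $G^*x\ne0$, a contradiction. So (0.4) fails on a nonempty open set of times.

In (3.1) the operator $S^aG$ is unbounded, so that the borderline $\alpha+\delta=1$ needs a separate example.

**Proposition 3.3.** *For each $\alpha\in\,]0,1[$ there is a problem satisfying Hypotheses 1.1 and 1.2, with $(-A)^\alpha G$ bounded and $N\in C^{1-\alpha}$, and an optimal pair such that $\hat y(t)-G\hat u(t)\notin D_A$ for all $t\in\,]s,T[$.*

*Proof.* Let $H=U=\ell^2$, $Se_j=2^je_j$ for $j\ge0$, $G=S^{-\alpha}$, $M=0$ and $P_T=1$. Then (1.1) holds with $a=\alpha$. For small $\kappa>0$ set

$$N(t)^{-1}=1+\kappa[E(t)+E(t)^*],\qquad E(t)v=(v\,|\,e_0)\sum_{j\ge1}2^{j(\alpha-1)}e^{i2^jt}e_j.$$

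As before, $N\in C^{1-\alpha}$. By (2.6), for $j\ge1$ the $j$th coordinate of the integral in (2.5) has modulus $\kappa2^{-j-1/2}|(w(t)\,|\,e_0)|$. Thus (d) forces $(w(t)\,|\,e_0)=0$. But $(w(t)\,|\,e_0)=-e^{t-T}(\hat y(T)\,|\,e_0)$, and by (2.7) we can choose $x$ with $(\hat y(T)\,|\,e_0)\neq0$. □

## 4. The Optimality System

From now on $A$ need not be self-adjoint. An *extremal* is a triple $(y,u,p)\in C^1([0,T],H\times U\times D_{A^*})$ such that $y-Gu\in D_A$ and

$$y'=A(y-Gu),\qquad p'=-A^*p-My,\qquad Nu=G^*A^*p. \tag{4.1}$$

No condition is imposed at the endpoints.

**Lemma 4.1.** *Let $(y,u,p)$ be an extremal and set $\eta=p(T)-P_Ty(T)$. Then*

$$(\varphi(T,s)x\,|\,\eta)=(x\,|\,p(s)-P(s)y(s))\qquad\forall s\in[0,T[,\ \forall x\in H. \tag{4.2}$$

*If $\eta=0$, then $(y,u)$ is the optimal pair starting from $y(s)$ at time $s$.*

*Proof.* The pair $(y,u)$ is admissible. If $(Y,V)$ is any admissible pair, (1.6) and (4.1) give

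$$\frac d{dt}(A^{-1}Y\,|\,A^*p)=-(MY\,|\,y)-(NV\,|\,u). \tag{4.3}$$

Let $\mathcal J$ be the sesquilinear form on admissible pairs associated with (0.1). Integrating (4.3), we find

$$\mathcal J((Y,V),(y,u))=(Y(s)\,|\,p(s))-(Y(T)\,|\,\eta).$$

A pair is optimal exactly when it is $\mathcal J$-orthogonal to all admissible pairs with zero initial state. This gives the last assertion. If $(Y,V)$ is optimal and $Y(s)=x$, the same orthogonality and (1.5) show that the left member is $(P(s)x\,|\,y(s))$. This gives (4.2). □

The next statement is a routine extension of the analyticity in [LT1], [LT2]. It shows that the Gevrey range in Theorem 6.1 cannot be enlarged.

**Proposition 4.2.** *If $N$ is real analytic in $[0,T]$, then $P$ is analytic in $]0,T[$ and $\varphi(\cdot,s)$ is analytic in $]s,T[$. In particular, an optimal state with $x\neq0$ does not vanish before $T$, and Riccati operators with different final data do not coincide on any interval.*

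*Proof.* Let $0\le s<b\le T'<T$ and $\ell=b-s$. By (1.4), for $t\in[s,b]$,

$$P(t)\hat y(t)=e^{(b-t)A^*}P(b)\hat y(b)+\int_t^be^{(r-t)A^*}M\hat y(r)\,dr. \tag{4.4}$$

Insert (0.2) into (4.4), and the result into the feedback formula (1.5). The function $v(\theta)=\hat u(b-\ell+\ell\theta)$ then solves an equation $v=F_\ell x+K_\ell v$ in $C([0,1],U)$.

For $r$ in a small sector around the positive axis, $e^{rA}$ and $G^*A^*e^{rA^*}P(b)$ are holomorphic and bounded, while $k(r)$ and $G^*A^*e^{rA^*}$ are holomorphic and $O(|r|^{\alpha-1})$. Hence $F_\ell$ and $K_\ell$ extend holomorphically to small $\ell$ in that sector. Each term of $K_\ell$ contains an integral of $k$, so $\|K_\ell\|\le c|\ell|^\alpha$ uniformly for $b\le T'$.

Thus $v$ is analytic in $\ell\in\,]0,\ell_0[$, with $\ell_0$ independent of $b\le T'$. Evaluating $v(0)$ and (4.4), we see that the gain $\Gamma=N^{-1}G^*A^*P$ and $P$ are analytic in $]0,T[$.

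Next, rescale $[s,s+\ell]$ to $[0,1]$ in (0.2), with $u=\Gamma y$. The same contraction argument shows that $\varphi(s+\ell,s)$ is analytic for small $\ell>0$, locally uniformly in $s\in\,]0,T[$. The evolution property gives the analyticity of $\varphi(\cdot,s)$. The last assertions follow because an optimal state which vanishes once stays zero, and because $P(t)\to P_T$ strongly. □

## 5. A Non-Self-Adjoint System

Let $\Omega=\,]\xi_L,\xi_R[\,=\,]-\frac12,\frac34[$ and $q_j(\xi)=l_j+i\xi$, where $l_1=1$ and $l_2=10$. Consider the two uncoupled equations

$$\partial_ty_j=\partial_\xi(4q_j^2\,\partial_\xi y_j)-y_j\ \text{ in }\Omega,\qquad y_j(t,\xi_E)=u_{jE}(t)\qquad(j=1,2;\ E=L,R). \tag{5.1}$$

They are uniformly parabolic, since $\operatorname{Re}q_j^2\ge\frac7{16}$. Here $H=L^2(\Omega;\mathbb C^2)$, and $U=\mathbb C^4$ has the basis $e_{jE}$. Let $M$ be multiplication by the positive definite matrix $m(\xi)$ with

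$$m_{11}=m_{22}=1,\qquad m_{12}=m_{21}=\tfrac12\mathbf 1_{[0,\xi_0]}, \tag{5.2}$$

where the small number $\xi_0>0$ is fixed in Lemma 5.1.

We introduce the meromorphic functions

$$h(z)=-A(z-A)^{-1}G,\qquad g(z)=(-z-A^*)^{-1}Mh(z),$$

$$Q(z)=h(-\bar z)^*Mh(z),\qquad\Pi(z)=1+Q(z).$$

They satisfy

$$zh=A(h-G),\qquad zg=-A^*g-Mh,\qquad 1-G^*A^*g=\Pi. \tag{5.3}$$

Thus $e^{zt}(h(z)v,v,g(z)v)$ solves (4.1) with $N=1$, up to the remainder $e^{zt}\Pi(z)v$ in the last equation. We show that $\Pi(z)v$ can be exponentially smaller than $v$, for all large $z$ near the real axis.

Denote by $\mathcal E$ the class of entire functions, scalar or vector valued, with $\|F(z)\|\le ce^{c|z|^{1/2}}$. To the two signs we attach the vectors

$$(e,e')=(e_{1L},e_{2L})\ \text{ for the sign }-,\qquad(e,e')=(e_{2L},e_{1L})\ \text{ for the sign }+.$$

**Lemma 5.1.** *There are $\xi_0>0$ and a sector $\Sigma=\{|\arg\zeta|\le\vartheta\}$ such that the following holds for each sign. There exist a scalar $D\in\mathcal E$ and a $U$-valued $v\in\mathcal E$ with $hv,gv\in\mathcal E$ and $\Pi v=De$. Moreover, for $z=\pm\zeta^2$ and $\zeta\to\infty$ in $\Sigma$,*

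$$D(z)\sim(v(z)\,|\,e)\sim C_0\zeta^{-16}\exp(\beta_0\zeta),\qquad(v(z)\,|\,e')\sim C_1\zeta^{-17}\exp((\beta_0+\beta)\zeta),$$

*where $C_0C_1\ne0$, $\beta_0,\beta\in\mathbb C$, and $\operatorname{Re}(\beta\zeta)\ge|\zeta|/50$ in $\Sigma$.*

*Proof.* **Step 1: explicit formulas.** Put $\psi_j=\frac12\log q_j$ and $\chi_j=i\overline{\psi_j}$, so that

$$\psi_j'=\frac{\xi+il_j}{2(l_j^2+\xi^2)},\qquad\chi_j'=\frac{l_j+i\xi}{2(l_j^2+\xi^2)}.$$

Let $z=-\zeta^2$. The equation $(4q_j^2f')'-f=zf$ has the solutions $q_j^{-1/2}e^{\pm\zeta\psi_j}$. Hence the nonzero component of $h(z)e_{jL}$ is

$$h_{jL}(\xi)=\Big(\frac{q_j(\xi_L)}{q_j(\xi)}\Big)^{1/2}\,\frac{\sinh\zeta(\psi_j(\xi_R)-\psi_j(\xi))}{\sinh\zeta(\psi_j(\xi_R)-\psi_j(\xi_L))}, \tag{5.4}$$

and $h_{jR}$ is obtained by exchanging $L$ and $R$. Let $\tilde h_{jE}$ be the complex conjugate of the nonzero component of $h(-\bar z)e_{jE}$. It is given by the same formulas, with $\bar q_j,\chi_j$ in place of $q_j,\psi_j$. The matrix $Q(z)$ consists of $2\times2$ blocks $Q_{ij}$ with entries

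$$(Q_{ij})_{EF}=\int_\Omega m_{ij}\,\tilde h_{iE}\,h_{jF}\,d\xi.$$

Since $|\xi|\le\frac34l_j$ in $\Omega$ and $|\xi_L|<\xi_R$, for small $\vartheta$ and all $\zeta\in\Sigma$ we have

$$\operatorname{Re}\zeta\chi_j'\ge|\operatorname{Re}\zeta\psi_j'|+c|\zeta|\ \text{ in }\Omega,\qquad\operatorname{Re}\zeta(\psi_j(\xi_R)-\psi_j(\xi_L))\ge c|\zeta|. \tag{5.5}$$

**Step 2: the small blocks.** By (5.4), (5.5) and the triangle inequality, for large $\zeta\in\Sigma$ and all $E,F\in\{L,R\}$,

$$|h_{jF}(\xi)|\le c\,e^{|\operatorname{Re}\zeta(\psi_j(\xi)-\psi_j(\xi_E))|},\qquad|\tilde h_{jE}(\xi)|\le c\,e^{-|\operatorname{Re}\zeta(\chi_j(\xi)-\chi_j(\xi_E))|}. \tag{5.6}$$

The product of these bounds is at most $ce^{-c'|\zeta||\xi-\xi_E|}$. Therefore $Q_{11},Q_{22}\to0$.

For $\xi=0$ and real $\zeta$, (5.6) bounds $|\tilde h_{1E}h_{2F}|$ by $ce^{-\theta\zeta}$, where

$$\theta=\tfrac12\arctan\tfrac12-\tfrac14\log\tfrac{401}{400}>\tfrac15.$$

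By continuity of the exponents, $\|Q_{12}\|\le ce^{-|\zeta|/5}$ if $\xi_0$ and $\vartheta$ are small.

**Step 3: the large block.** We have

$$\operatorname{Re}\psi_1(0)<\operatorname{Re}\psi_1(\xi_L)<\operatorname{Re}\psi_1(\xi_R),\qquad\operatorname{Re}(\chi_2(\xi_R)-\chi_2(0))>\operatorname{Re}(\chi_2(0)-\chi_2(\xi_L)).$$

Hence, for small $\xi_0$ and $\vartheta$, the following relations hold uniformly on $[0,\xi_0]$:

$$h_{1R}=o(h_{1L}),\qquad\tilde h_{2R}=o(\tilde h_{2L}),\qquad\tilde h_{2L}h_{1L}\sim f(\xi)\,e^{\zeta(\Phi(\xi_L)-\Phi(\xi))}.$$

Here $\Phi=\psi_1+\chi_2$, and $f$ is smooth, nowhere zero and independent of $\zeta$. Since $\Phi'(0)=\frac1{20}+\frac i2$, we may assume that $\operatorname{Re}\zeta\Phi'\ge c|\zeta|$ on $[0,\xi_0]$.

Put $\beta=\Phi(\xi_L)-\Phi(0)$. The integral of $|\tilde h_{2L}h_{1L}|$ over $[0,\xi_0]$ is $O(|\zeta^{-1}e^{\beta\zeta}|)$, and an integration by parts in the leading term gives

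$$Q_{21}=\omega(\zeta)\,(Z+o(1)),\qquad\omega(\zeta)=\frac{f(0)}{2\Phi'(0)}\,\frac{e^{\beta\zeta}}\zeta,\qquad Z=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The decisive fact is that

$$\operatorname{Re}\beta=\tfrac14\log\tfrac54-\tfrac12\arctan\tfrac1{20}=0.0308\ldots>0.$$

It expresses that the first component grows from $\xi_L$ to $0$ faster than the adjoint of the second one decays. Reducing $\vartheta$, we have $|\zeta|/50\le\operatorname{Re}(\beta\zeta)\le|\zeta|/10$ in $\Sigma$.

**Step 4: inversion.** By Steps 2 and 3,

$$\begin{pmatrix}1&0\\0&\omega^{-1}\end{pmatrix}\Pi(-\zeta^2)\begin{pmatrix}1&0\\0&\omega\end{pmatrix}=\begin{pmatrix}1+Q_{11}&\omega Q_{12}\\\omega^{-1}Q_{21}&1+Q_{22}\end{pmatrix}\longrightarrow\begin{pmatrix}1&0\\Z&1\end{pmatrix}.$$

Thus, for the sign $-$,

$$\det\Pi\to1,\qquad(\Pi^{-1}e\,|\,e)\to1,\qquad(\Pi^{-1}e\,|\,e')\sim-\omega(\zeta). \tag{5.7}$$

Since $\Pi(\zeta^2)=\Pi(-\bar\zeta^2)^*$, the same holds for the sign $+$, with $\overline{\omega(\bar\zeta)}$ and $\bar\beta$ in place of $\omega(\zeta)$ and $\beta$.

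**Step 5: removal of the poles.** Define $d_j,d\in\mathcal E$ by

$$d_j(-\zeta^2)=\zeta^{-1}\sinh\zeta(\psi_j(\xi_R)-\psi_j(\xi_L)),\qquad d(z)=d_1(z)d_2(z)\,\overline{d_1(-\bar z)d_2(-\bar z)}.$$

The Green function of the $j$th equation is a product of two solutions with fixed Cauchy data, divided by a constant multiple of $d_j$. These solutions belong to $\mathcal E$ by Step 1. Hence $d_1d_2(z-A)^{-1}\in\mathcal E$, and $dh,dg,d\Pi\in\mathcal E$. Set

$$D=\det(d\Pi),\qquad v=d\,\operatorname{adj}(d\Pi)\,e=D\,\Pi^{-1}e.$$

Then $D,v,hv,gv\in\mathcal E$. By (5.5), $d(\pm\zeta^2)$ is asymptotic in $\Sigma$ to a nonzero constant times $\zeta^{-4}\exp(\beta_0\zeta/4)$, for some $\beta_0\in\mathbb C$ depending on the sign. The conclusion now follows from (5.7). □

## 6. Vanishing States and Merging Solutions of the Riccati Equation

Separating real and imaginary parts turns (5.1) into four equations with real coefficients. The diffusion matrix is block diagonal, with blocks

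$$4\begin{pmatrix}l_j^2-\xi^2&-2l_j\xi\\2l_j\xi&l_j^2-\xi^2\end{pmatrix}.$$

This amounts to regarding $H$ and $U$ as real Hilbert spaces with the product $\operatorname{Re}(\cdot\,|\,\cdot)$, which changes no adjoint operator.

The skew-symmetric part of the matrix does not affect ellipticity. So, after complexification, we have a Dirichlet problem of the form (9.1)–(9.2) of [AT1] in $L^2(\Omega;\mathbb C^4)$. It satisfies Hypothesis 1.1 by Proposition 9.1 and Theorem 9.3(i) there. We call it *the real system*. Its state weight is given by (5.2). Its control weight is the identity at $\xi_R$, and a real symmetric $4\times4$ matrix $n(t)$ at $\xi_L$.

**Theorem 6.1.** *Let $0<t_0<T$, $\sigma>1$ and $0<\kappa\le\frac12$. There is a weight $n\in C^\infty([0,T])$, analytic except at $t_0$, with*

$$\|\partial_t^j(n(t)-1)\|\le\kappa\,(j!)^\sigma\qquad\forall j\ge0,\ \forall t\in[0,T], \tag{6.1}$$

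*for which the real system has the following properties.*

(i) *There is an initial state at time $0$ whose optimal pair is the same for all $P_T$ allowed by Hypothesis 1.2, and satisfies*

$$\hat y(t)\ne0\ \text{ for }t<t_0,\qquad\hat y(t)=0,\ \ \hat u(t)=0\ \text{ for }t\ge t_0.$$

(ii) *Let $P_T$ have a bounded inverse, for instance $P_T=1$. There is $\eta\ne0$ such that the classical solutions $P,\tilde P$ given by Proposition 1.4 for the final data $P_T$ and $P_T+(\cdot\,|\,\eta)\eta$ satisfy*

$$\tilde P(t)=P(t)\iff t\le t_0.$$

*In addition, the range of $\varphi(T,s)$ is orthogonal to $\eta$ for each $s\le t_0$.*

*Proof.* We may assume that $\sigma<2$, and we put $\gamma=3-\sigma$. We use the integral $I[\cdot]$, the large parameter $K$, the sector $V$ and the function $R(\tau)=(K/\tau)^{1/(2-\gamma)}$ of Appendix A. In the first two steps we keep the complex notation of Section 5 and treat each sign separately.

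**Step 1: approximate extremals.** For $F\in\mathcal E$ set

$$\mathcal TF(t_0\pm\tau)=I[F(\pm\zeta^2)](\tau)\quad(\tau>0),\qquad\mathcal TF(t_0\pm\tau)=0\quad(\tau\le0).$$

Away from $t_0$ we have $(\mathcal TF)'=\mathcal T(zF)$. Lemma A.1(i), applied to each $z^jF$, shows that $\mathcal TF\in C^\infty(\mathbb R)$. With $D,v$ from Lemma 5.1, define

$$y=\mathcal T(hv),\qquad u=\mathcal Tv,\qquad p=\mathcal T(gv).$$

By (5.3), $(h-G)v$ and $gv$ belong to $\mathcal E$ as functions with values in $D_A$ and $D_{A^*}$, respectively, and

$$y'=A(y-Gu),\qquad p'=-A^*p-My,\qquad u-G^*A^*p=(\mathcal TD)\,e. \tag{6.2}$$

**Step 2: the weight.** Regard $\mathcal TD$, $u_e=(u\,|\,e)$ and $u_{e'}=(u\,|\,e')$ as holomorphic functions of $\tau\in V$. By Lemmas 5.1 and A.1(ii), $u_{e'}$ has no zeros in $V$ if $K$ is large. The functions

$$\rho_1=\frac{\mathcal TD}{u_{e'}},\qquad\rho_2=\frac{u_e}{u_{e'}},\qquad\rho_3(\tau)=\frac{u_{e'}(\tau)}{\overline{u_{e'}(\bar\tau)}}$$

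are then holomorphic in $V$. By the same lemmas,

$$\log|\rho_1|,\ \log|\rho_2|=-\operatorname{Re}(\beta R)+o(|R|),\qquad\log|\rho_3|=-2\operatorname{Im}(\beta_0+\beta)\operatorname{Im}R+o(|R|).$$

Taking first the aperture of $V$ small and then $K$ large, we obtain

$$|\rho_1|,|\rho_2|\le e^{-|R|/100},\qquad|\rho_3|\le e^{|R|/100}\qquad\text{in }V. \tag{6.3}$$

For real $\tau$, define a real-linear map of $U$ by

$$\mathsf E\,b=-\rho_1b_{e'}\,e+\big(-\bar\rho_1b_e+\bar\rho_1\rho_2\rho_3\,\overline{b_{e'}}\big)\,e',\qquad b\in U.$$

It involves only the components at $\xi_L$, and it is symmetric for $\operatorname{Re}(\cdot\,|\,\cdot)$. Since $\rho_2\rho_3\overline{u_{e'}}=u_e$, we have

$$\mathsf Eu=-(\mathcal TD)\,e. \tag{6.4}$$

Up to sign, the nonzero real entries of $\mathsf E$ are the real and imaginary parts of $\rho_1$ and $\bar\rho_1\rho_2\rho_3$. By reflection and (6.3), they extend holomorphically to $V$ with the bound $e^{-|R|/100}$. Apply Cauchy's estimate on discs of radius proportional to $\tau$, and recall that $\tau^{-1}=K^{-1}R^{\sigma-1}$. For $0<\tau\le T$ we get

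$$\|\partial_\tau^j\mathsf E\|\le c^{j+1}j!\,K^{-j}R^{(\sigma-1)j}e^{-2c'R}\le C^{j+1}K^{-j}(j!)^\sigma e^{-c'R},$$

with constants independent of $j,\tau,K$. Hence all derivatives of $\mathsf E$ tend to $0$ as $\tau\to0^+$, and for large $K$ they are bounded by $\kappa(j!)^\sigma$.

Now denote by $\mathsf E_\pm$ and $(y_\pm,u_\pm,p_\pm)$ the objects constructed for the two signs, and set

$$N(t_0\pm\tau)=1+\mathsf E_\pm(\tau)\quad(\tau>0),\qquad N(t_0)=1.$$

This weight has the required form and satisfies (6.1). By (6.2) and (6.4), each triple solves (4.1) on its own side of $t_0$, and it vanishes on the other side. So both triples are extremals of the real system in $[0,T]$. Moreover $u_-(t)\ne0$ for $t<t_0$, and $u_+(t)\ne0$ for $t>t_0$.

**Step 3: proof of (i).** Since $y_-(T)=p_-(T)=0$, Lemma 4.1 shows that $(y_-,u_-)$ is optimal for every $P_T$. For $t<t_0$, the function $y_-(t)$ belongs to $H^2(\Omega)$ and has the nonzero boundary values $u_-(t)$. Hence $y_-(t)\neq0$.

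**Step 4: proof of (ii).** Take $\eta=p_+(T)-P_Ty_+(T)$. By (4.3),

$$(y_+(s)\,|\,p_+(s))=-\int_{t_0}^s\{(My_+\,|\,y_+)+(Nu_+\,|\,u_+)\}\,dt<0\qquad(t_0<s\le T).$$

As $P_T$ and $P(s)$ are nonnegative, it follows that $\eta\ne0$, and that $p_+(s)-P(s)y_+(s)\ne0$ for $t_0<s<T$. For $s\le t_0$ the latter vector is zero. By (4.2), the range of $\varphi(T,s)$ is therefore orthogonal to $\eta$ if and only if $s\le t_0$.

The cost for the second final datum is $\tilde J_s(u)=J_s(u)+|(y(T)\,|\,\eta)|^2$. Both functionals have unique minimizers. Hence, for a given initial state $x$, their minima agree if and only if $(\varphi(T,s)x\,|\,\eta)=0$. By (1.5), $\tilde P(s)=P(s)$ if and only if $s\le t_0$. □

**Remark 6.2.** Part (ii) concerns two different final data, so it has no bearing on uniqueness for a given $P_T$. It shows that the map $P_T\mapsto P(0)$ need not be injective, even for an autonomous state equation and a smooth weight. The construction uses a non-self-adjoint generator and a matrix weight. We do not claim that either phenomenon of Theorem 6.1 occurs for (3.1).

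## Appendix A. A Saddle Point Estimate

Let $1<\gamma<2$ and $K>0$. For an entire function $f$ of exponential type, with values in a Banach space, put

$$I[f](\tau)=\int_{1+i\mathbb R}\exp\Big(\tau\zeta^2-\frac{2K}\gamma\zeta^\gamma\Big)f(\zeta)\,d\zeta.$$

This function is holomorphic for $\operatorname{Re}\tau>0$. We set

$$R=(K/\tau)^{1/(2-\gamma)},\qquad\Lambda=\tau R^2=KR^\gamma,\qquad\phi(\omega)=\omega^2-\tfrac2\gamma\omega^\gamma,$$

and $V=\{0<|\tau|<2T,\ |\arg\tau|<\vartheta_1\}$. Note that $\phi(1)<0$ and $\phi'(1)=0$.

**Lemma A.1.** *Let $\Sigma=\{|\arg\zeta|\le\vartheta\}$, and let $\vartheta_1$ be sufficiently small in terms of $\gamma$ and $\vartheta$.*

(i) *For fixed $K$, $I[f](\tau)\to0$ as $\tau\to0^+$.*

(ii) *If $f$ is scalar and $f(\zeta)\sim C\zeta^me^{b\zeta}$ in $\Sigma$, with $C\ne0$ and $m\in\mathbb Z$, then*

$$\log|I[f](\tau)|=\operatorname{Re}(\Lambda\phi(1)+bR)+o(|R|)\qquad\text{as }K\to\infty,$$

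*uniformly for $\tau\in V$.*

*Proof.* In both limits $|R|\to\infty$ and $|\Lambda/R|=K|R|^{\gamma-1}\to\infty$, while $|\Lambda|\le2T|R|^2$. In case (i) put $b=0$.

Since $\phi''(\omega)=2-2(\gamma-1)\omega^{\gamma-2}$, we have $|\phi''-2|\le\gamma$ in a half-plane $\operatorname{Re}\omega\ge1-\eta_0$, with $\eta_0>0$. Choose $\vartheta_1$ so small that, for $\tau\in V$, we have $|\arg R|\le\vartheta/2$ and $\operatorname{Re}(\Lambda\phi'')\ge2c|\Lambda|$ in this half-plane.

Let $\epsilon=bR/\Lambda$, which tends to $0$. The function $\phi_\epsilon(\omega)=\phi(\omega)+\epsilon\omega$ has a critical point $\omega_\epsilon=1+O(\epsilon)$, and

$$\Lambda\phi_\epsilon(\omega_\epsilon)=\Lambda\phi(1)+bR+o(|R|). \tag{A.1}$$

By Taylor's formula, for real $r$,

$$\Psi(r):=\Lambda[\phi_\epsilon(\omega_\epsilon+ir)-\phi_\epsilon(\omega_\epsilon)]=-r^2\int_0^1(1-\theta)\Lambda\phi''(\omega_\epsilon+i\theta r)\,d\theta,$$

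so that $\operatorname{Re}\Psi(r)\le-c|\Lambda|r^2$.

The integrand of $I[f]$ has Gaussian decay in all nearly vertical directions. For small $\vartheta_1$ we can therefore move the path to the line $\zeta=R(\omega_\epsilon+ir)$, which avoids $]-\infty,0]$. With $f_b(\zeta)=e^{-b\zeta}f(\zeta)$, this gives

$$I[f](\tau)=iR\,e^{\Lambda\phi_\epsilon(\omega_\epsilon)}\int_{\mathbb R}e^{\Psi(r)}f_b(R(\omega_\epsilon+ir))\,dr.$$

The last integrand is bounded by $c'\exp(-c|\Lambda|r^2+c'|R|(1+|r|))$. Since $\phi(1)<0$ and $R=o(\Lambda)$, this proves (i).

For (ii), fix $r_0>0$ so small that $R(\omega_\epsilon+ir)\in\Sigma$ for $|r|\le r_0$ and large $K$. The region $|r|>r_0$ contributes $O(e^{-c|\Lambda|})$ to the last integral. For $|r|\le r_0$ we have $f_b\sim CR^m(\omega_\epsilon+ir)^m$, uniformly. Substitute $r=|\Lambda|^{-1/2}r'$ and apply dominated convergence along any sequence of pairs $(K,\tau)$ for which $K\to\infty$ and $\arg\Lambda$ converges. We find that the integral is asymptotic to

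$$CR^m\big(2\pi/(\Lambda\phi''(1))\big)^{1/2},$$

uniformly in $V$. As $\log|\Lambda|=o(|R|)$, the result follows from (A.1). □

## References

[AB] P. Acquistapace and F. Bartaloni, An optimal uniqueness result for Riccati equations arising in abstract parabolic control problems, arXiv:2412.19678.

[AT1] P. Acquistapace and B. Terreni, Classical solutions of nonautonomous Riccati equations arising in parabolic boundary control problems, Appl. Math. Optim. 39 (1999), 361–409.

[AT2] P. Acquistapace and B. Terreni, Classical solutions of nonautonomous Riccati equations arising in parabolic boundary control problems, II, Appl. Math. Optim. 41 (2000), 199–226.

[D] E. B. Davies, Semi-classical states for non-self-adjoint Schrödinger operators, Comm. Math. Phys. 200 (1999), 35–41.

[DP] D. Del Santo and M. Prizzi, On backward uniqueness for parabolic equations when Osgood continuity of the coefficients fails at one point, arXiv:2009.05659.

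[F] S. Fackler, J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms, Ann. Inst. H. Poincaré Anal. Non Linéaire 34 (2017), 699–709.

[H] L. Hörmander, Non-uniqueness for the Cauchy problem, Lecture Notes in Math. 459, Springer, 1975, 36–72.

[J] B. F. Jones, Jr., A fundamental solution for the heat equation which is supported in a strip, J. Math. Anal. Appl. 60 (1977), 314–324.

[LMR] B. Laroche, P. Martin and P. Rouchon, Motion planning for the heat equation, Internat. J. Robust Nonlinear Control 10 (2000), 629–643.

[LT1] I. Lasiecka and R. Triggiani, Dirichlet boundary control problem for parabolic equations with quadratic cost: analyticity and Riccati's feedback synthesis, SIAM J. Control Optim. 21 (1983), 41–67.

[LT2] I. Lasiecka and R. Triggiani, Riccati differential equations with unbounded coefficients and non-smooth terminal condition: the case of analytic semigroups, SIAM J. Math. Anal. 23 (1992), 449–481.

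[LM] J.-L. Lions and E. Magenes, Non-Homogeneous Boundary Value Problems and Applications, Vol. II, Springer, 1972.

[M] K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients, Arch. Rational Mech. Anal. 54 (1974), 105–117.

[N] L. Niebel, Lions' maximal regularity problem for divergence-form differential operators: failure at the ½-Hölder endpoint, arXiv:2608.11194.

[P] A. Pliś, A smooth linear elliptic differential equation without any solution in a sphere, Comm. Pure Appl. Math. 14 (1961), 599–617.
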